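# A Direct Proof of Concavity for Finite-Size Facility Placement with Barriers to Rectilinear Travel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Savaş, Batta and Nagi showed that when a finite-size facility of fixed orientation is placed among barriers, the total weighted rectilinear travel distance is concave on each region where no traversal line of the facility passes a parallel traversal line of the barriers and users. We give a short, self-contained proof. We cut a shortest path where it passes between the facility and the fixed objects, and move the pieces that touch the facility along with it. As in the original model, the barriers and the facility are non-overlapping regions of arbitrary shape with finitely many horizontal and vertical tangencies. The facility may touch barriers but may not cover a user. The same argument gives their theorem for a facility contained in a cell. An example shows that their separate theorem on rotating the facility fails for such general shapes.

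**Keywords:** Facility Placement, Barriers to Travel, Rectilinear Metric, Concavity.

## 1 Introduction

Savaş, Batta and Nagi (2002) consider the placement of a facility that is large enough to obstruct travel. Moving such a facility changes the distances from the users to its server, and also the distances among the users. Their central result (Theorem 2 of [8]) says that, for a fixed orientation, the total weighted distance is concave as long as no traversal line of the facility passes a parallel barrier traversal line. A companion result (Theorem 1 of [8]) treats a facility contained in one cell of the grid. These two theorems supply the candidates for optimal placement.

Earlier work obtains results of this kind by first restricting travel to a network. Larson and Li (1981) show that shortest rectilinear paths can be routed through a sequence of simply communicating nodes. Larson and Sadiq (1983) divide the plane into cells and show that a shortest path can enter a cell through a corner. Batta, Ghose and Palekar (1989) establish concavity within a cell for a point facility. Bae *et al.* (2015) use cell corners to describe the distance between two variable points of a fixed polygonal domain. The finite-size model has since been studied with a center objective by Sarkar, Batta and Nagi (2007), and for rectangular layouts by Date, Makked and Nagi (2014).

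The only proof we know for a finite-size facility of arbitrary shape is the one in [8]. It rests on the theorem of Larson and Li, and hence on vertex seeking trees and the path-push and amalgamation procedure. It converts nodal paths into sequences of traversal lines, and leaves implicit that the same sequences stay feasible as the facility moves. The cell theorem has a separate proof, based on the corner lemma of Larson and Sadiq.

In this paper we prove both theorems by deforming a single shortest path. No network is constructed, and the only outside tools are the Jordan curve theorem and the Arzelà–Ascoli theorem. The idea of deriving concavity from path lengths that vary linearly is taken from [8]. Our choice of path is suggested by the fact that a Euclidean shortest path in a simple polygon is also rectilinearly shortest (Hershberger and Snoeyink, 1994).

Section 2 defines the problem, and §3.1 describes the boundary of an obstacle. The two lemmas of the proof are in §3.2, and the concavity theorems follow in §3.3. Section 3.4, which is independent of the proof, concerns rotation. Theorem numbers in [8] refer to its August 2001 version.

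## 2 Problem Definition

An ***obstacle*** is the open region inside a simple closed curve that consists of finitely many arcs, each weakly monotone in both $x$ and $y$. This expresses the assumption in [8] of finitely many horizontal and vertical tangencies, since a coordinate is monotone between its consecutive local extrema.

The ***barriers*** are finitely many disjoint obstacles, whose boundaries may touch. Their union is $B$. The ***users*** form a finite set $D$ outside $B$. The ***facility*** is one more obstacle, with a ***server*** on its boundary. Its orientation is fixed until §3.4, and we write $H(X)$ for the facility when the server is at $X$. The location $X$ is *feasible* if $H(X)$ meets neither $B$ nor $D$. The second requirement is tacit in [8], since a covered user cannot be reached.

The *length* of a path is the total variation of its $x$-coordinate plus that of its $y$-coordinate. This is the usual rectilinear length, and it agrees with the way [8] measures travel along curved boundaries. For feasible $X$, let $d_X(a,b)$ be the infimum of the lengths of paths from $a$ to $b$ that avoid all obstacles. It is finite, because we can follow the segment from $a$ to $b$ and detour along the boundary of each obstacle in the way. Given weights $u_i,w_{ij}\ge 0$, the objective is

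$$J(X)+K(X)=\sum_{i\in D}u_i\,d_X(i,X)+\sum_{i,j\in D}w_{ij}\,d_X(i,j).$$

The sets of locations that arise need not be convex. As in the proofs of [8], a function is *concave over a set* if it is concave on every line segment contained in that set.

## 3 Establishing Concavity of the Objective

### 3.1 Preliminaries

We describe the horizontal notions. The vertical ones are obtained by exchanging $x$ and $y$. A segment may be a single point.

Let $T$ be a maximal horizontal segment in the boundary of an obstacle $O$. Two boundary arcs leave $T$, each going up or down.

If they go in opposite directions, we call $T$ a *wall*. A sufficiently close and thin axis-parallel rectangle $N$, with $T$ in its interior, is crossed by $\partial O$ in a single $y$-monotone arc that misses its vertical sides. The obstacle lies on exactly one side of this arc. Thus, after exchanging left and right if necessary:

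> **(W)** The left side of $N$ lies in $O$, and so does every point of $N$ directly to the left of a point of $O\cap N$.

If both arcs go in the same direction, say down, consider the points near $T$ that lie on or above its line but not in $T$. They form a connected set that misses $\partial O$. We call $T$ a *cap* if this set is outside $O$, and a *pocket* if it is inside $O$. For example, the top of a disc is a cap, and the bottom of a notch is a pocket.

A horizontal *barrier traversal line* is drawn through each user and each cap of a barrier, and is extended in both directions until it enters $B$. A horizontal *facility traversal line* is drawn in the same way through the server and each cap of the facility, and also stops on entering the facility. Any further lines drawn in [8] only make the regions considered in §3.3 smaller.

A horizontal *alignment* is a horizontal segment that avoids all obstacles and joins a user or a point of a barrier cap to the server or a point of a facility cap. It therefore lies on both a barrier traversal line and a facility traversal line.

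### 3.2 The Approach

Fix a segment of feasible locations $X_t=X_0+tv$, where $0\le t\le 1$ and $v\ne 0$, and assume:

> **(A)** For $0<t<1$, there is no horizontal alignment unless $v$ is horizontal, and no vertical alignment unless $v$ is vertical.

Let $a$ be a user, let $b$ be another user or the server, and let $d(t)$ be their distance at time $t$. We want to move the parts of a shortest path that touch the facility and hold the other parts still. To separate these parts even when the facility touches a barrier, we first shrink the obstacles.

For $\varepsilon\ge 0$, the *core* of an obstacle $O$ is the open set

$$O^\varepsilon=\{z: z+[-\varepsilon,\varepsilon]^2\subset O\}.$$

If (W) holds for $O$, then in a slightly smaller rectangle it holds for $O^\varepsilon$ for all small $\varepsilon$. Let $d_\varepsilon(t)$ be the distance from $a$ to $b$ when only the cores must be avoided. Then $d_\varepsilon\le d_0=d$.

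By the Arzelà–Ascoli theorem, a sequence of constant-speed paths from $a$ of bounded length has a uniformly convergent subsequence. Rectilinear and Euclidean length are lower semicontinuous under such convergence. A limit of core-avoiding paths is core-avoiding, even when $\varepsilon$ and $t$ vary, because membership in a core is an open condition on $(z,\varepsilon,t)$. Hence shortest paths exist, and $d_\varepsilon(t)$ is lower semicontinuous in $(\varepsilon,t)$. In particular,

$$d_\varepsilon(t)\to d(t)\quad\text{as }\varepsilon\to 0. \tag{1}$$

For the same reasons, among the shortest core-avoiding paths there is one of least Euclidean length. We call such a path *taut*. It does not intersect itself, and it has the following property:

> **(T)** If the chord of a subarc avoids the cores, then the subarc is that chord.

Otherwise, substituting the chord would reduce the Euclidean length without increasing the rectilinear length.

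Now let $\varepsilon>0$ and $0<t<1$. The *stationary set* $S$ consists of the users and the closed cores of the barriers. The *moving set* $M$ consists of the server and the closed core of the facility. Each closed core lies inside its obstacle. Also, the server is not at a user, since that would be an alignment in both directions. So $S$ and $M$ are disjoint compact sets.

A *bridge* of a taut path is a subarc with one end in $S$, the other end in $M$, and no other point in $S\cup M$. By (T), it is a straight segment. Bridges do not overlap, and each is at least as long as the distance from $S$ to $M$, so there are finitely many.

**Lemma 1** *Let $I\subset(0,1)$ be a closed interval. For all sufficiently small $\varepsilon>0$ and all $t\in I$, every horizontal or vertical bridge of a taut path is parallel to $v$.*

**Proof:** Suppose not. By symmetry, we may assume that $v$ is not horizontal and that there are horizontal bridges $[p_n,q_n]$, with $p_n\in S$ and $q_n\in M$, for parameters $\varepsilon_n\to 0$ and $t_n\in I$. Pass to a subsequence along which $t_n\to t$, $p_n\to p$ and $q_n\to q$. We may also assume that the $p_n$ all come from the same user or the same barrier, and the $q_n$ all from the server or all from the core of the facility.

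The segment $[p,q]$ avoids the obstacles at time $t$, and by (A) it is not an alignment. Hence one of the two sequences lies in the closed cores of an obstacle $O$ and converges to a point of a pocket or a wall of $O$. We take this sequence to be $p_n$. The argument for $q_n$ is the same in coordinates that move with the facility.

*Suppose $p$ lies in a pocket.* The line through the pocket enters $O$ at both of its ends, so $q$ lies in the pocket too. All points near $q$ on one side of this line belong to $O$. Since $v$ is not horizontal, the motion carries $q$ into $O$ just before or just after time $t$. This contradicts feasibility.

*Suppose $p$ lies in a wall.* For large $n$, the core of $O$ satisfies (W) in a rectangle $N$ that has $p_n$ in its interior. The points of $N$ directly left of $p_n$ lie in the closed core, so the bridge lies to the right of $p_n$. Follow the path from $q_n$ through $p_n$ for as long as it runs straight left, and let $c$ be the last point of this run. The path cannot reach the left side of $N$, so $c$ is interior to $N$ and lies in the closed core. In particular, $c$ is not an end of the path.

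Take a disc in $N$, centered at $c$, that meets no other core. The path neither continues left from $c$ nor doubles back. So the disc contains a subarc that starts at a point $z$ directly right of $c$, runs straight to $c$, and ends at a point $r$ at a different height. The point $c$ is strictly left of the line $zr$. Replace $r$ by the first point after $c$ on this line. The whole subarc then lies on or to the left of the line.

By the intermediate value theorem, every point of the chord $[z,r]$ is at, or directly right of, a point of the subarc. The subarc avoids the core of $O$, so by (W) the chord does too. The chord stays in the disc, so it also avoids the other cores. Since $c$ is not on the chord, this contradicts (T). $\square$

**Lemma 2** *Let $I$ and $\varepsilon$ be as in Lemma 1, and let $t\in I$. For all sufficiently small $|\tau|$,*

$$d_\varepsilon(t+\tau)+d_\varepsilon(t-\tau)\le 2d_\varepsilon(t).$$

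**Proof:** Take a taut path at time $t$ and delete the open middle third of every bridge. Finitely many closed arcs remain. Each meets exactly one of $S$ and $M$, since an arc meeting both would contain a bridge. Translate the arcs that meet $M$ by $\tau v$, leave the others in place, and close each gap with a straight segment.

The new path joins $a$ and $b$ at time $t+\tau$. Each arc keeps its position relative to the set it meets, and was at positive distance from the other set. Each middle third was at positive distance from both sets. Hence the new path avoids the cores when $|\tau|$ is small.

Only the middle thirds change length. If one of them has vector $e$, directed from its stationary end to its moving end, its new length is $\|e+\tau v\|_1$. By Lemma 1, a coordinate of $e$ vanishes only if the same coordinate of $v$ vanishes. Therefore

$$\|e+\tau v\|_1+\|e-\tau v\|_1=2\|e\|_1$$

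for small $|\tau|$. The paths constructed for $\tau$ and $-\tau$ thus have total length $2d_\varepsilon(t)$. $\square$

### 3.3 Concavity for the Facility with Fixed Orientation

**Theorem 1** *On every segment of feasible locations that satisfies (A), each user-user and user-server distance is concave. Consequently, so is $J+K$.*

**Proof:** Let $I$ and $\varepsilon$ be as in Lemma 1. We apply the classical extremum argument for second differences. If $d_\varepsilon$ were not concave on $I$, then subtracting one of its chords would give a lower semicontinuous function $g$ that vanishes at the ends of a subinterval and has a negative minimum inside it. At the leftmost minimizer $t$, we would have $g(t-\tau)>g(t)$ and $g(t+\tau)\ge g(t)$ for small $\tau>0$. This contradicts Lemma 2.

By (1), $d$ is concave on every such $I$, and hence on $(0,1)$. Since $d$ is lower semicontinuous, the concavity inequalities extend to the endpoints $0$ and $1$. Finally, $J+K$ is a nonnegative combination of these distances. $\square$

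It remains to check (A) in the two situations considered in [8].

#### 3.3.1 The facility meets no barrier traversal line

The barriers and the barrier traversal lines divide the plane into *cells*. A facility is *contained* in a cell if it lies in that cell and its interior meets none of these lines.

**Corollary 1 (Theorem 1 of [8])** *For each cell, $J+K$ is concave over the set of feasible locations at which the facility is contained in that cell.*

**Proof:** Take a segment $X_t$ in this set. Suppose $v$ is not horizontal and there is a horizontal alignment at a time $0<t<1$. Its end $q\in\partial H(X_t)$ lies on a horizontal barrier traversal line $l$. Since $l$ stops only on entering $B$, the point $q$ is interior to a horizontal segment $\sigma\subset l\cup B$.

The facility never meets $\sigma$, so $H(X_t)$ misses $\sigma-\tau v$ for all small $|\tau|$. These translates cover a neighborhood of $q$, which contradicts $q\in\partial H(X_t)$. The vertical case is symmetric. Thus (A) holds and Theorem 1 applies. $\square$

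#### 3.3.2 The facility may cut barrier traversal lines

Consider the differences $Y_{h'}-Y_h$ between the ordinates of horizontal facility and barrier traversal lines, and the corresponding differences of abscissas for vertical lines. Start from a feasible location at which all of them are nonzero. Let $\mathcal Q$ be the set of feasible locations at which each difference either has its initial sign or is zero.

The region in [8] is obtained by moving the facility from the initial location until two such lines coincide or the facility reaches a barrier. All its feasible locations, including those on its boundary, therefore belong to $\mathcal Q$.

**Corollary 2 (Theorem 2 of [8])** *The objective $J+K$ is concave over $\mathcal Q$.*

**Proof:** Take a segment $X_t$ in $\mathcal Q$. If $v$ is not horizontal, each $Y_{h'}-Y_h$ is a nonconstant affine function of $t$ that does not change sign on $[0,1]$. It has no zero in $(0,1)$, so there is no horizontal alignment there. The vertical case is symmetric. Thus (A) holds and Theorem 1 applies. $\square$

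### 3.4 A Remark on the Facility with Fixed Server Location

Theorem 3 of [8] is a separate statement about rotating the facility around its server. It considers an interval of feasible orientations inside which no traversal lines coincide, appear or disappear. It asserts that this interval splits into finitely many parts on which $J+K$ is monotone. For the shapes allowed in the model, this is false.

Take no barriers, users at $(\pm2,\,0.9)$, the server at the origin, and all weights equal to $1$. In polar coordinates $(r,\theta)$, with $\theta$ measured from the positive $y$-axis, let the facility be

$$|\theta|<\pi/4,\qquad 0<r<\rho(\theta)=1-\eta\,\theta^6\sin^2(1/\theta),$$

where $\rho(0)=1$. The function $\rho$ is $C^2$. For small $\eta>0$, the facility is therefore convex and its curved side has positive curvature.

Rotate the facility by a small angle $\beta$, and let $m(\beta)$ be the height of its top. The horizontal traversal lines have ordinates $0$, $0.9$ and $m(\beta)\approx1$. The vertical ones have abscissas $0$, $\pm2$ and approximately $\pm0.71$. None of them coincide, appear or disappear.

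Each user is at distance $2.9$ from the server. A shortest path between the users passes over the top and has length $4+2(m(\beta)-0.9)$. Hence $J+K=10.2+4m(\beta)$. Now

$$m(\beta)=\max_{|\theta|\le\pi/4}\rho(\theta)\cos(\theta+\beta)\le 1,$$

and for small $\beta>0$ equality holds exactly when $1/\beta$ is a multiple of $\pi$. So the objective is not monotone on any interval $(0,\beta_0)$, and no finite partition of the asserted kind exists.

## 4 Conclusion

Both fixed-orientation theorems of Savaş, Batta and Nagi follow from one construction. The parts of a taut path that touch the facility move with it, and only the straight bridges change length. That change is locally linear unless a bridge is parallel to an axis and the motion is not, which Lemma 1 excludes under condition (A). The argument covers curved and nonconvex shapes, contact between the facility and the barriers, and the boundaries of the regions of concavity.
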